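\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sign}

\title{On the Sampling Patterns that Zero-Filled Sparse Subspace Clustering Can Connect}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper we ask when sparse subspace clustering (SSC) of zero-filled data connects points that lie in the same subspace but have different sampling patterns. We treat the plain zero-filled linear program and its version restricted to the observed entries, for incoherent subspaces of dimension $d\ge3$ and a growing number of random points per pattern. The answer depends on the number $k$ of coordinates in which two patterns differ, however large their overlap. Here $k$ is the size of the symmetric difference for the first program, and of the one-sided difference for the second. Out of $N$ points, an expected $\Theta(N^{1-k/(d-1)})$ link the two patterns if $k\le d-1$, and with high probability none do if $k\ge d$. The affinity graph has the true clusters as its components with probability tending to one if and only if the patterns of each subspace are connected by steps with $k\le d-2$. It follows that the second program strictly dominates the first in this regime, and that erasing observed entries can turn failure into success.
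\end{abstract}

\section{Introduction}

In this paper we study sparse subspace clustering (SSC) \cite{EV} when the data lie on a union of $d$-dimensional subspaces and each vector is seen only on a subset of the coordinates, its \emph{sampling pattern}. Wang, Aeron and Aggarwal \cite{WAA} analyzed two linear programs for this problem. SSC-EWZF fills the missing entries with zeros and runs SSC. SSC-EWZF-OO does the same, but matches each point only on its observed coordinates. Their deterministic conditions apply to any patterns and ensure that there are no false connections, meaning that no point is represented using points of another subspace. They leave open which program is better.

Zero-filling, however, turns one subspace into several, one for each pattern, and SSC is built to separate subspaces. We therefore ask which patterns of the \emph{same} subspace get connected. One might expect a large overlap to be enough. We show that, when each pattern is shared by many points, what counts is the difference between the patterns, and that the threshold is $d-2$ coordinates. For instance, if half of the points are complete and the other half miss the same $d$ coordinates, SSC-EWZF cuts every cluster in two, however large the ambient dimension.

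We obtain a necessary and sufficient condition on the patterns for each program to cluster exactly, together with the order of the number of links between any two patterns. For random subspaces the results apply as soon as each pattern has a constant times $d+\log K$ entries, where $K$ is the number of subspace--pattern pairs. The observed fraction may thus be arbitrarily small.

The closest results under missing data concern the LASSO forms of the two programs \cite{YRV}. Tsakiris and Vidal \cite{TV} treat both forms, and Charles, Jalali and Willett \cite{CJW} treat the first. In a random model they exclude false connections when the missing fraction is of order $1/d$, up to a logarithm of the point density. The comparison of the two forms in \cite{TV} is made through these sufficient conditions. These bounds are non-asymptotic, but they do not show that the clusters are connected. For complete data, Nasihatkon and Hartley \cite{NH} proved connectivity in dimensions two and three and gave a counterexample in higher dimension. Wang, Wang and Singh \cite{WWS} repair split clusters by merging components with nearly equal spans, and splitting caused by unevenly spread points is studied in \cite{AYR}. In our setting the points are evenly spread and the pieces have different spans. To our knowledge, no characterization of exact clustering was known for either program.

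Section II sets up the problem and Section III recalls the algorithms. Section IV states the results and works out several families of patterns. Section V concludes, and the appendices contain the proofs.

\section{Problem set-up}

Let $U^{(1)},\dots,U^{(L)}\in\R^{n\times d}$ be orthonormal bases of the subspaces, with $d\ge3$. For $\Omega\subset[n]$, let $I_\Omega$ be the diagonal projection onto the coordinates in $\Omega$. A \emph{class} is a pair $t=(\ell_t,\Omega_t)$ of a subspace and a pattern. We fix $K$ distinct classes, at least one for each subspace. A point $j$ of class $t=t(j)$ has a unit coefficient vector $a_j\in\R^d$, and its zero-filled observation is
\[
X_j=I_{\Omega_t}U^{(\ell_t)}a_j .
\]
Probabilities refer to the semi-random model of \cite{SC}, in which the $a_j$ are independent and uniform on the sphere. There are $N$ points, and the fraction in each class tends to a positive limit as $N\to\infty$. The bases and classes stay fixed. We write w.h.p.\ for ``with probability tending to one''.

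We write $\|\cdot\|$ for the Euclidean and spectral norms. The sign of $a_j$ is immaterial, so we identify antipodal unit vectors and use the distance $\theta(x,y)=\arccos|\ip xy|$. The closed cap of radius $r$ about $z$ is $B(z,r)$. The positive constants $C$ and $\kappa$ may change from line to line and may depend on the bases, the classes and the limiting fractions.

\begin{definition}[Incoherence]\label{def:inc}
The arrangement is \emph{incoherent} if any $d$ rows of each $U^{(\ell)}$ are linearly independent and, for each class $(\ell,\Omega)$, there is $\sigma>0$ such that the matrices $V^{(\ell')}=\sigma^{-1/2}I_\Omega U^{(\ell')}$ satisfy
\begin{gather}
\|V^{(\ell)\top}V^{(\ell)}-I\|\le\tfrac1{10},\label{eq:A1}\\
\sum_{\nu\in\Omega}\big|(V^{(\ell)}x)_\nu(V^{(\ell)}y)_\nu\big|\ge\tfrac12\quad\text{for all unit }x,y,\label{eq:A2}\\
\|V^{(\ell')}\|^2\le\tfrac{11}{10},\qquad\|V^{(\ell')\top}V^{(\ell)}\|\le\tfrac12\qquad(\ell'\ne\ell).\label{eq:A3}
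\end{gather}
\end{definition}

These conditions involve one pattern at a time and place no restriction on overlaps. Inequality \eqref{eq:A2} is a bilinear form of permeance \cite{LMTZ}, and is the stability condition of real phase retrieval \cite{EM}.

\begin{definition}[Surrounded point]
Point $i$ is \emph{$H$-surrounded} if, for every unit $y\in\R^d$ and every class $t$ of its subspace, some point $j\ne i$ of class $t$ satisfies $\theta(a_j,y)\le H+\theta(y,a_i)/10$.
\end{definition}

\section{Algorithms}

For each point $i$, of class $s$, the algorithms of \cite{WAA} solve
\begin{align*}
\text{\bf SSC-EWZF:}&\qquad\min\|c\|_1\quad\text{s.t.}\quad X_i=\sum_{j\ne i}c_jX_j,\\
\text{\bf SSC-EWZF-OO:}&\qquad\min\|c\|_1\quad\text{s.t.}\quad X_i=I_{\Omega_s}\sum_{j\ne i}c_jX_j .
\end{align*}
We draw an \emph{arc} $i\to j$ when $c_j\ne0$. Our results hold for every choice of minimizers. Forgetting directions gives the affinity graph, to which spectral clustering is applied. We say that the algorithm \emph{clusters exactly} if the components of this graph are the $L$ true clusters.

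\begin{definition}[Defect and pattern graph]
The \emph{defect} from class $s$ to class $t$ is
\[
D(s,t)=\begin{cases}\Omega_s\,\triangle\,\Omega_t&\text{for SSC-EWZF},\\ \Omega_s\setminus\Omega_t&\text{for SSC-EWZF-OO}.\end{cases}
\]
The defect of an arc $i\to j$ is $D(t(i),t(j))$. The \emph{pattern graph} $\Gamma^{(\ell)}_k$ has the classes of subspace $\ell$ as vertices, and joins $s$ and $t$ if $|D(s,t)|\le k$ or $|D(t,s)|\le k$.
\end{definition}

\section{Analysis of the Algorithms}

Theorems \ref{thm:det}--\ref{thm:count} assume an incoherent arrangement. They hold for both algorithms, each with its own defect.

\subsection{Deterministic Conditions for a Connection}

The first theorem makes no assumption on how the points were generated.

\begin{theorem}\label{thm:det}
There are $H_0,C_0>0$, depending only on the bases and classes, with the following property. Let point $i$, of class $s$ and subspace $\ell$, be $H$-surrounded with $0<H\le H_0$. Then its program is feasible, and every minimizer $c$ uses only points of subspace $\ell$ and satisfies
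\begin{equation}\label{eq:full}
a_i=\sum_{j\ne i}c_ja_j .
\end{equation}
If $c_j\ne0$, then the angle between $\sgn(c_j)a_j$ and $a_i$ is at most $C_0H$, and $D=D(s,t(j))$ satisfies
\begin{equation}\label{eq:small}
\|I_DU^{(\ell)}a_i\|\le C_0H,\qquad|D|\le d-1 .
\end{equation}
\end{theorem}
\begin{proof}See Appendix \ref{ap:det}.\end{proof}

Thus a point can use another pattern only if its complete vector nearly vanishes on the defect. The vectors that vanish on $k$ coordinates form a subsphere of dimension $d-1-k$. All links between the two classes are made near this subsphere, which is a pair of antipodal points when $k=d-1$ and is empty when $k\ge d$.

\subsection{Conditions for Exact Clustering}

Our main result is the following.

\begin{theorem}\label{thm:main}
The algorithm clusters exactly w.h.p.\ if and only if $\Gamma^{(\ell)}_{d-2}$ is connected for every $\ell$. More precisely:
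\begin{enumerate}
\item[(a)] W.h.p.\ there are no false connections, and the number of components formed by subspace $\ell$ is at least that of $\Gamma^{(\ell)}_{d-1}$ and at most that of $\Gamma^{(\ell)}_{d-2}$.
\item[(b)] With probability bounded away from zero as $N\to\infty$, two points are in the same component precisely when their classes are in the same component of some $\Gamma^{(\ell)}_{d-2}$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{ap:main}.\end{proof}

In particular, the probability of exact clustering tends to zero if some $\Gamma^{(\ell)}_{d-1}$ is disconnected. The next theorem shows that each coordinate of defect costs a factor $N^{1/(d-1)}$ in the number of links.

\begin{theorem}\label{thm:count}
Let $s,t$ be classes of one subspace with $k=|D(s,t)|\le d-1$. The expected number of points of class $s$ that have an arc to class $t$ is $\Theta(N^{1-k/(d-1)})$.
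\end{theorem}
\begin{proof}See Appendix \ref{ap:count}.\end{proof}

Since $\Omega_s\setminus\Omega_t\subset\Omega_s\triangle\Omega_t$, Theorem \ref{thm:main} settles the comparison raised in \cite{WAA} in the present regime.

\begin{corollary}
If SSC-EWZF clusters exactly w.h.p., then so does SSC-EWZF-OO. The converse is false, by Case 1 below.
\end{corollary}

\subsection{Conditions in Special Scenarios}

For random subspaces, the patterns alone decide the outcome.

\begin{theorem}\label{thm:rand}
There is an absolute constant $C_*$ such that the following holds for $0<\delta<1$. If the subspaces are independent and uniformly distributed, and $|\Omega_t|\ge C_*(d+\log(K/\delta))$ for every class $t$, then the arrangement is incoherent with probability at least $1-\delta$.
\end{theorem}
\begin{proof}See Appendix \ref{ap:rand}.\end{proof}

In the cases below the arrangement is incoherent, and ``succeeds'' means ``clusters exactly w.h.p.''

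\subsubsection{Case 1} Suppose that the patterns of each subspace are nested, as when subjects drop out of a study. Then SSC-EWZF-OO always succeeds. SSC-EWZF succeeds if and only if consecutive patterns differ in at most $d-2$ coordinates.

\subsubsection{Case 2} Suppose that the patterns of each subspace are all the sets of a given size $m<n$. Neighboring patterns have defects of size one for SSC-EWZF-OO and two for SSC-EWZF. The former succeeds for every $d\ge3$, and the latter succeeds if and only if $d\ge4$.

\subsubsection{Case 3} Suppose that the coordinates are divided into blocks of size at least $d$, and that patterns are unions of blocks. SSC-EWZF separates all $K$ classes w.h.p. Its coefficients then depend on the $a_j$ alone, so they carry no information on which classes belong together. SSC-EWZF-OO succeeds if and only if the patterns of each subspace are connected under inclusion.

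\subsubsection{Case 4} Erasing entries can repair SSC-EWZF-OO, because $\Omega\cap\Omega'$ has empty defect to both $\Omega$ and $\Omega'$. Take random subspaces and let $m_0=C_*(d+\log(2K^2/\delta))$. Suppose that the patterns have size at least $m_0$, and that those of each subspace are connected by overlaps of size at least $m_0$. Let each point, independently with probability $1/2$, pick a random pattern of the data set that overlaps its own in at least $m_0$ coordinates, and erase its entries outside that pattern. This uses no labels and leaves at most $2K^2$ classes. Every $\Gamma_0^{(\ell)}$ is now connected. Hence, with probability at least $1-\delta$ over the subspaces, SSC-EWZF-OO succeeds on the reduced data.

\section{Conclusions}

With many points per pattern, zero-filled SSC separates sampling patterns as well as subspaces, unless the patterns are joined by defects of at most $d-2$ coordinates. The absence of false connections is therefore not enough for correct clustering, even for uniformly spread points. Restricting the constraint to the observed entries helps because it replaces the symmetric difference by a one-sided difference.

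The results are asymptotic in $N$, and we have not tracked how large $N$ must be. They do not cover data in which most patterns occur only once, as in the random-sampling experiments of \cite{WAA}, nor the LASSO programs. When connectivity depends on defects of size exactly $d-1$, the success probability stays away from one, but we have not determined its limit.

\appendices

\section{Prior Results}

\begin{lemma}[Duality \cite{BV}]\label{lem:dual}
If $x=\sum_jc_jx_j$ is solvable, the least value of $\|c\|_1$ equals $\max\{\ip vx:|\ip v{x_j}|\le1\ \forall j\}$. For all optimal $c$ and $v$, $c_j\ne0$ implies $\ip v{x_j}=\sgn(c_j)$.
\end{lemma}

\begin{lemma}[\cite{BH}]\label{lem:poi}
The laws $\mathrm{Bin}(m,p)$ and $\mathrm{Poisson}(mp)$ are within $p$ in total variation. Hence an i.i.d.\ sample restricted to a set of probability $p$ is within $p$ in total variation of a Poisson process.
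\end{lemma}

\begin{lemma}[\cite{Ver}]\label{lem:gauss}
For an $m\times k$ standard Gaussian matrix $G$ and $0<\gamma<1$, we have $\Pr(\|G^\top G/m-I\|>\gamma)\le2e^{Ck-\kappa\gamma^2m}$, with absolute constants.
\end{lemma}

\section{Proof of Theorem \ref{thm:det}: Deterministic Conditions}\label{ap:det}

As in \cite{SC,WAA}, we use a dual certificate. The dual solution of a restricted program is not enough here, and we must modify it so that it excludes the remaining patterns.

Write $s=(\ell,\Omega)$, $b=a_i$ and $D_t=D(s,t)$. Multiply all bases by $\sigma^{-1/2}$, which does not change the program, and put $U=U^{(\ell)}$. After changing the sign of the equations indexed outside $\Omega$, the constraint of either algorithm reads
\begin{equation}\label{eq:con}
I_\Omega Ub=\sum_{j\ne i}c_j(I_\Omega-I_{D_{t(j)}})U^{(\ell_{t(j)})}a_j .
\end{equation}
Let $\lambda_t(v)=U^{(\ell_t)\top}(I_\Omega-I_{D_t})v$. The dual maximizes $\ip{\lambda_s(v)}b$ subject to $|\ip{\lambda_{t(j)}(v)}{a_j}|\le1$ for $j\ne i$.

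\textbf{Step 1: a norm bound.} Assume $H\le1/4$. The other points of class $s$ span $\R^d$, so the program is feasible. Suppose that $|\ip\mu{a_j}|\le1$ for all $j\ne i$ in some class of subspace $\ell$. For $\mu\ne0$, let $\vartheta=\theta(\mu/\|\mu\|,b)\le\frac\pi2\|\mu-b\|$. Since $i$ is $H$-surrounded, $\|\mu\|\le\sec(H+\vartheta/10)$. Using $\sec^2x\le1+2x^2$ on $[0,1/2]$, we get
\begin{equation}\label{eq:norm}
\|\mu\|^2\le1+4H^2+\tfrac1{10}\|\mu-b\|^2 .
\end{equation}

\textbf{Step 2: a reference certificate.} Let $u_\nu$ be the rows of $U$ and fix $\lambda\ne0$. By \eqref{eq:A2}, the convex set
\[
\Big\{\sum_{\nu\in\Omega}\beta_\nu\ip{u_\nu}\lambda u_\nu:\ |\beta_\nu|\le\tfrac15\Big\}
\]
has support function at least $\|\lambda\|/10$ in every unit direction. By \eqref{eq:A1} it therefore contains $\lambda-U^\top I_\Omega U\lambda$. So there is a diagonal matrix $W=W(\lambda)$, with entries in $[0.8,1.2]$ on $\Omega$ and equal to $\sigma/100$ elsewhere, such that $\lambda_s(WU\lambda)=\lambda$.

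For a class $t$ of subspace $\ell$ we have $\lambda_t(WU\lambda)=\lambda-G_t\lambda$, where $G_t=U^\top I_{D_t}WU$ is positive semidefinite with norm at most $1.2\cdot1.1+0.01<3/2$. Hence
\begin{equation}\label{eq:own}
\|\lambda-G_t\lambda\|^2\le\|\lambda\|^2-\tfrac12\lambda^\top G_t\lambda\le\|\lambda\|^2-\kappa\|I_{D_t}U\lambda\|^2 .
\end{equation}
For a class $t$ of another subspace, the diagonal entries of $(I_\Omega-I_{D_t})W$ on $\Omega$ lie within $0.6$ of $0.6$. By \eqref{eq:A1} and \eqref{eq:A3},
\begin{equation}\label{eq:other}
\|\lambda_t(WU\lambda)\|\le(0.6\cdot0.5+0.6\cdot1.1+0.01)\|\lambda\|=0.97\|\lambda\| .
\end{equation}
Taking $\lambda=b$ gives a dual feasible vector of value $1$.

\textbf{Step 3: the restricted program.} For classes of subspace $\ell$, put $\tau_t=\|I_{D_t}Ub\|$. Let $\Lambda>1$ be a constant, to be fixed in Step 4. By the pigeonhole principle there is $A\in\{1,\Lambda,\dots,\Lambda^K\}$ such that no $\tau_t$ lies in $(AH,\Lambda AH]$. Call $t$ \emph{near} if $\tau_t\le AH$ and \emph{far} otherwise. Class $s$ is near. The constants in Steps 3 and 4 do not depend on $A$ or $\Lambda$, and $H_0$ is chosen last so that $\Lambda^KH_0$ is small.

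Let $Z$ be the union of the near defects. Each $\nu\in Z$ has $|\ip{u_\nu}b|\le AH$, and any $d$ rows are independent, so $|Z|\le d-1$. The rows in $\Omega\setminus Z$ span $\R^d$. Otherwise a unit $x$ orthogonal to them and a unit $y$ orthogonal to the rows in $Z$ would violate \eqref{eq:A2}.

Let $v$ be dual optimal for the program restricted to the near classes, and let $\lambda=\lambda_s(v)$. By Step 2, $\ip\lambda b\ge1$, so $\|\lambda-b\|^2\le\|\lambda\|^2-1$. With \eqref{eq:norm} this gives
\begin{equation}\label{eq:lam}
\|\lambda-b\|^2\le5H^2,\qquad1\le\|\lambda\|^2\le1+5H^2 .
\end{equation}
For near $t$, write $\lambda_t(v)=\lambda-\xi$ with $\xi=U^\top I_{D_t}v$. Applying \eqref{eq:norm} to $\lambda-\xi$ and using \eqref{eq:lam},
\[
\tfrac45\|\xi\|^2\le5H^2+2\ip\lambda\xi\le5H^2+CAH\|I_{D_t}v\| .
\]
The rows in $D_t$ are independent, so $\|\xi\|\ge\kappa\|I_{D_t}v\|$. It follows that $\|I_Zv\|\le CAH$, and that $\|\lambda_t(v)-b\|\le CAH$ for near $t$.

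\textbf{Step 4: extension to all classes.} Put $v'=W(\lambda)U\lambda+e$. On $Z$, choose $e$ so that $v'=v$. On $\Omega\setminus Z$, choose it of least norm so that $U^\top I_\Omega e=0$. Elsewhere let $e=0$. Then $\|e\|\le CAH$, and $\lambda_t(v')=\lambda_t(v)$ for every near $t$.

For far $t$ we have $\lambda_t(v')=\lambda-G_t\lambda-U^\top I_{D_t}e$. Let $\tau=\|I_{D_t}U\lambda\|\ge\tau_t-CH$. Since $\|I_{D_t}U(\lambda-G_t\lambda)\|\le C\tau$, inequalities \eqref{eq:own} and \eqref{eq:lam} give
\[
\|\lambda_t(v')\|^2\le1+5H^2-\kappa\tau^2+C\tau\|e\|+C\|e\|^2\le1-\kappa'\tau_t^2+C'A^2H^2 .
\]
This is less than $1$ once $\Lambda^2>C'/\kappa'$. For classes of other subspaces, \eqref{eq:other} gives $\|\lambda_t(v')\|\le0.97\|\lambda\|+C\|e\|<1$. Thus $v'$ is feasible for the full dual. It attains the restricted optimum, so it is optimal.

\textbf{Step 5: conclusion.} By Lemma \ref{lem:dual}, every minimizer uses only near classes. This proves \eqref{eq:small}, as $A\le\Lambda^K$. For a class $t$ that is used, write $\lambda_t=\lambda_t(v')$. By \eqref{eq:norm} and Lemma \ref{lem:dual},
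\begin{equation}\label{eq:cert}
\lambda_t=\lambda-U^\top I_{D_t}v',\qquad1\le\|\lambda_t\|^2\le1+CH^2,\qquad|\ip{\lambda_t}{a_j}|\le1\quad(j\ne i,\ t(j)=t),
\end{equation}
with $\ip{\lambda_t}{a_j}=\sgn(c_j)$ when $c_j\ne0$. For such $j$, $\|\sgn(c_j)a_j-\lambda_t\|^2=\|\lambda_t\|^2-1\le CH^2$. Since $\|\lambda_t-b\|\le CH$, the angle bound follows. Finally, the equations of \eqref{eq:con} indexed by $\Omega\setminus Z$ say that $b-\sum_jc_ja_j$ is orthogonal to rows that span $\R^d$. This proves \eqref{eq:full}.\qed

\section{Local Configurations}

The proofs of Theorems \ref{thm:main} and \ref{thm:count} prescribe the sample in a small cap, at a constant cost in probability. This is the finite-energy idea of percolation theory \cite{NS}. The use of empty caps to describe $\ell_1$ representations is related to the polytope picture in \cite{NH}.

From now on we consider the points and classes of one subspace, with basis $U$. Put
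\[
q=d-1,\qquad h=N^{-1/q},\qquad\alpha=\frac1{2d},\qquad C_1=2C_0(2d+1).
\]
By a union bound over a net, w.h.p.\ every point is $\sqrt h$-surrounded. Call this event $\mathcal G$. For a large constant $R$, let $\varphi(r)=h\max(R,r/h)^\alpha$. We always take $R$ so large that $R^{\alpha-1}\le\min(1/10,1/(2C_1))$. Note that $R^{\alpha-1}$ bounds the Lipschitz constant of $\varphi$, and bounds $\varphi(r)/r$ for $r\ge Rh$.

The \emph{core} of a unit vector $z$ is $B(z,Rh)$. Call $z$ \emph{regular} if the points outside its core satisfy the following.
\begin{enumerate}
\item[(R1)] Every $y$ with $\theta(y,z)\ge Rh$ has two points of each class within distance $\varphi(\theta(y,z))$.
\item[(R2)] No point at a distance $r\le1$ from $z$ has $2d$ other points that are within $w=C_1\varphi(r)$ of it and whose distances from $z$ lie in $[r,r+w^2/r]$.
\end{enumerate}
Identify $z^\perp$ with $\R^q$ by an isometry, and use the chart $y\mapsto(z+hy)/\|z+hy\|$. A \emph{design} is a finite subset of the open ball of radius $R$ in $\R^q$, with a class assigned to each element. Given a design and $\eta>0$, let $\mathcal E(z)$ be the event that $z$ is regular and the points in the core are in bijection with the design, with the same classes and with displacements at most $\eta$ in the chart. Its probability does not depend on $z$ or on the isometry.

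\begin{lemma}\label{lem:plant}
If $R$ is large enough, then for every design and every $\eta>0$ there is $p>0$ with $\Pr(\mathcal E(z))\ge p$ for large $N$. For fixed distinct $z_1,\dots,z_M$, the events $\mathcal E(z_1),\dots,\mathcal E(z_M)$ are asymptotically independent.
\end{lemma}
\begin{proof}
The following two estimates hold both for the sample and for Poisson processes with the same intensities. Consider distances from $z$ in $[\rho h,2\rho h]$, where $\rho\ge R$.

This annulus is covered by $O(\rho^q)$ caps of radius $h\rho^\alpha/2$ centered in it. A constant fraction of each cap lies outside the core. So (R1) fails in the annulus with probability at most $C\rho^q\exp(-\kappa\rho^{\alpha q})$.

The region in (R2) has volume at most $Cw^{q-1}\cdot w^2/r\le Ch^q\rho^{-1/2}$. Counting tuples of $2d+1$ points, (R2) fails in the annulus with probability at most $C\rho^q(\rho^{-1/2})^{2d}=C/\rho$.

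Sum these bounds over dyadic $\rho$. The requirements at distances above $\sqrt h$ hold w.h.p., so we may drop them. The remaining requirements hold with probability at least $1/2$ for large $R$, and involve only $B(z,2\sqrt h)$. By Lemma \ref{lem:poi}, in finitely many such caps we may replace the sample by Poisson processes, with error $o(1)$. Disjoint regions are then independent. Finally, the core matches the design with probability bounded below, because the core and the small balls about the design points have expected counts between two positive constants.
\end{proof}

Call a design \emph{dense} if every point of the closed ball of radius $R$ has two design points of each class within distance $1/2$. For a dense design, $\eta\le1/4$ and large $N$, the conclusion of (R1) extends to the core once the core points are counted. Hence
\begin{equation}\label{eq:sur}
\text{on }\mathcal E(z),\text{ every point }j\text{ is }\varphi(\theta(a_j,z))\text{-surrounded.}
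\end{equation}

Three design points $y_-,y,y_+$, of classes $s,s,t$ respectively, form a \emph{link} at $z$ if the following hold. The point $y$ is the midpoint of $y_-y_+$. The closed ball with diameter $y_-y_+$ lies in the open ball of radius $R$ and contains no other design point. Lastly, the image $x_+$ of $y_+$ on the sphere satisfies $I_{D(s,t)}Ux_+=0$. We allow $t=s$.

\begin{lemma}\label{lem:link}
Fix a dense design. If $\eta$ is small and $N$ is large, then for every $z$, on $\mathcal E(z)$, each link gives arcs from the point matched with $y$ to the points matched with $y_-$ and $y_+$.
\end{lemma}
\begin{proof}
It suffices to show that the arcs are eventually present along any sequence of instances with $\eta\to0$ and $N\to\infty$. Let $i,j_\pm$ be the matched points and let $\varepsilon=\|y_+-y\|$. Choose signs so that the vectors below are close to $z$. By \eqref{eq:sur}, $i$ is $O(h)$-surrounded. Put $x_-=2\ip{x_+}{a_i}a_i-x_+$. Then $\|a_{j_\pm}-x_\pm\|=o(h)$ and $\theta(x_\pm,a_i)=(\varepsilon+o(1))h$.

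Represent $x_+$ with least $\ell_1$ norm by the vectors $a_j$, $j\ne i$, of class $t$, and let $\mu$ be dual optimal. The cost $\ip\mu{x_+}$ is at least $1$, so $\|\mu-x_+\|^2\le\|\mu\|^2-1$. By \eqref{eq:norm}, $\|\mu-x_+\|=O(h)$. Therefore
\[
\ip\mu{x_+}\le1+\ip\mu{x_+-a_{j_+}}=1+\ip{\mu-x_+}{x_+-a_{j_+}}+\tfrac12\|x_+-a_{j_+}\|^2=1+o(h^2).
\]
The same holds for $x_-$ and class $s$. Now $a_i=(x_++x_-)/(2\ip{x_+}{a_i})$ and $I_{D(s,t)}Ux_+=0$. So the two representations combine into a solution of \eqref{eq:con} of cost at most $1+(\varepsilon^2/2+o(1))h^2$.

Let $c$ be any minimizer. By Theorem \ref{thm:det}, $a_i=\sum_jc_ja_j$, and all points used are within $O(h)$ of $a_i$. Taking the inner product with $a_i$,
\[
0\le\|c\|_1-1=\sum_j|c_j|\big(1-\cos\theta(a_j,a_i)\big)\le(\varepsilon^2/2+o(1))h^2 .
\]
All points other than $i,j_\pm$ are at distance at least $\varepsilon'h$ from $a_i$, for a fixed $\varepsilon'>\varepsilon$. So their total weight is $o(1)$, and $|c_{j_+}|+|c_{j_-}|\to1$. The component of \eqref{eq:full} along $x_+-x_-$ gives $|c_{j_+}|-|c_{j_-}|\to0$. Both weights tend to $1/2$.
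\end{proof}

\section{Proof of Theorem \ref{thm:main}: Exact Clustering}\label{ap:main}

Let $Z(z)=\{\nu:(Uz)_\nu=0\}$. Any $d$ rows are independent, so $|Z(z)|\le d-1$, and the set $\mathcal V$ of unit vectors with equality is finite. For $D\subset[n]$, let $\Gamma[D]$ be the graph on classes that joins $s$ and $t$ when $D(s,t)\subset D$ or $D(t,s)\subset D$. We first treat neighborhoods of vectors outside $\mathcal V$, and then neighborhoods of $\mathcal V$.

\begin{lemma}\label{lem:hub}
For each $z_0\notin\mathcal V$ there is $\delta>0$ such that, w.h.p., any two points in $B(z_0,\delta)$ whose classes lie in one component of $\Gamma[Z(z_0)]$ are connected in the affinity graph.
\end{lemma}
\begin{proof}
Let $D=Z(z_0)$ and $F=\ker(I_DU)$, so that $\dim F\ge2$. Choose $\delta<1/10$ so that the coordinates of $Uy$ outside $D$ are bounded away from zero for $y\in B(z_0,5\delta)$. On $\mathcal G$, by \eqref{eq:small}, every arc starting in this cap has its defect in $D$. For $z\in F\cap B(z_0,\delta)$, choose a chart whose first axis lies in $F$.

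\textbf{Step 1: a design that connects the core.} For each component of $\Gamma[D]$, take a walk $t_1,\dots,t_m$ through all its vertices. Take also a simple polygonal path in the open ball of radius $R$, with obtuse angles, made of $m$ consecutive stretches. We require that each stretch pass within $1/4$ of every point of the ball, that the junctions between stretches be vertices on the first axis, and that the paths of different components be disjoint. Such paths exist because $q\ge2$. Indeed, there is a simple smooth arc in the ball through any finite list of distinct points in a given order. We inscribe a fine polygon that keeps these points as vertices, and cut it into the separate paths.

Divide every segment into at least three equal pieces, and let the design consist of the division points and the vertices. Give the points of the $k$th stretch class $t_k$. Give the junction that follows it class $t_{k+1}$ if $D(t_k,t_{k+1})\subset D$, and class $t_k$ otherwise. In the latter case $D(t_{k+1},t_k)\subset D$.

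If the division is fine enough, the design is dense, and every point interior to a segment forms a link with its two neighbors. The ball in the definition of a link avoids the other design points because the angles are obtuse. The condition on the defect holds because at most one neighbor has a different class, and that neighbor is a junction, whose image lies in $F$. Fix $\eta$ as in Lemma \ref{lem:link}. On $\mathcal E(z)$, the core points whose classes lie in one component of $\Gamma[D]$ are then connected.

\textbf{Step 2: every point reaches the core.} Assume $\mathcal G\cap\mathcal E(z)$ and let $a_i\in B(z_0,\delta)$. Let $\mathcal C$ be the set of points reachable from $i$ along arcs without leaving $B(z,3\delta)$. Their classes lie in the component of $t(i)$ in $\Gamma[D]$. Let $j_0\in\mathcal C$ be nearest to $z$, at distance $r\le2\delta$, and suppose that $r>Rh$.

Put $w=C_1\varphi(r)=o(1)$ and $w'=w/(2d+1)$. By \eqref{eq:sur}, the points within $w$ of $a_{j_0}$ are $2\varphi(r)$-surrounded, so their arcs have length at most $w'$. Fix $k\in\{1,\dots,2d\}$. Consider the pointed cone generated by the points of $\mathcal C$ within $(k+1)w'$ of $a_{j_0}$, with signs chosen so that they are close to $a_{j_0}$. By Theorem \ref{thm:det}, a generator within $kw'$ of $a_{j_0}$ is a positive combination of other generators. It is not extreme, since almost surely no two points are parallel. Hence
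\[
a_{j_0}=\sum_j\gamma_ja_j,\qquad\gamma_j\ge0,
\]
where the sum is over points of $\mathcal C$ whose distance from $a_{j_0}$ lies in $(kw',(k+1)w']$.

Taking the inner product with $a_{j_0}$ gives $\sum_j\gamma_j\le1/\cos w$. Taking it with $z$ then shows that one of these points is at a distance $r'$ from $z$ with $\cos r'\ge\cos r\cos w$. By the choice of $j_0$ we have $r'\ge r$, and
\[
(r'-r)\sin r\le\cos r-\cos r'\le w^2/2 .
\]
Thus $r'\in[r,r+w^2/r]$. The $2d$ values of $k$ give $2d$ distinct points, contradicting (R2). So $\mathcal C$ meets the core.

\textbf{Step 3: many trials.} By Steps 1 and 2, the conclusion holds on $\mathcal G\cap\mathcal E(z)$. The set $F\cap B(z_0,\delta)$ is infinite. Using $M$ of its elements in Lemma \ref{lem:plant}, the failure probability is at most $(1-p)^M+o(1)$, and $M$ is arbitrary.
\end{proof}

\begin{lemma}\label{lem:shield}
With probability bounded away from zero, no arc has a defect of size $d-1$.
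\end{lemma}
\begin{proof}
A set $D$ of size $d-1$ equals $Z(z)$ for some $z\in\mathcal V$, and
\begin{equation}\label{eq:vert}
\|I_DUb\|\ge\kappa\,\theta(b,z)\quad\text{for all unit }b .
\end{equation}
On $\mathcal G$, an arc with defect $D$ must therefore start within $O(\sqrt h)$ of $z$. We give a design for which $\mathcal E(z)$ excludes such arcs. Since $\mathcal V$ is finite, Lemma \ref{lem:plant} then completes the proof.

\textbf{Step 1: the design.} Fix a small $\varepsilon>0$, and then $R$ with $R^{\alpha-1}\le\varepsilon$. Put $r=Rh/(1+\varepsilon)$, so that the core is $B(z,(1+\varepsilon)r)$. The design consists of disjoint fine nets of the sphere of radius $R/(1+\varepsilon)$, one for each class. For small $\eta$ and large $N$, the event $\mathcal E(z)$ implies the following, with signs chosen close to $z$.
\begin{enumerate}
\item[(i)] Every $y$ with $\theta(y,z)=r$ has two points of each class within $\varepsilon r/2$.
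\item[(ii)] No core point lies in the cone generated by the other core points and $B(z,(1-\varepsilon)r)$.
\end{enumerate}
For (ii), note that the chart takes convex hulls to cones. Each design point lies outside the convex hull of the other design points and a smaller concentric ball, and this persists under small displacements.

\textbf{Step 2: filling the hole.} Add to each class a finite $\varepsilon r$-net of $B(z,(1-\varepsilon)r)$, made of \emph{auxiliary} points of that cap. Let $i$ be an original point with $\vartheta=\theta(a_i,z)=O(\sqrt h)$. By (ii), $\vartheta\ge r/2$. By (i) and (R1), every $y$ now has a point $j\ne i$ of each class within $2\varepsilon r+\varepsilon\theta(y,z)$. So, in the enlarged data set, $i$ is $H$-surrounded with $H=5\varepsilon\vartheta$. For small $\varepsilon$, \eqref{eq:small} and \eqref{eq:vert} show that no minimizer of the enlarged program has an arc with defect $D$. It remains to show that these minimizers use no auxiliary point, for then they are exactly the minimizers of the original program.

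\textbf{Step 3: auxiliary points are not used.} Suppose that a minimizer uses an auxiliary point, of class $t'$. Then $\vartheta\le r+C_0H$, so $\vartheta\le2r$ and $H\le10\varepsilon r$. The minimizer also uses a point outside the core, say of class $t$. Otherwise \eqref{eq:full} and the convexity of the core would put $a_i$ in the core, in violation of (ii).

Take $\lambda_t$ and $\lambda_{t'}$ from \eqref{eq:cert}. Let $\rho_t$ be the distance from $z$ to $\lambda_t/\|\lambda_t\|$, and let $\beta_t=\arccos(1/\|\lambda_t\|)$. The cap of radius $\beta_t$ about $\lambda_t/\|\lambda_t\|$ has no point $j\ne i$ of class $t$ in its interior, and has the points used from that class on its boundary. By (i),
\[
\beta_t\le|\rho_t-r|+\varepsilon r/2,
\]
and likewise for $t'$. The outer point gives $\rho_t+\beta_t\ge(1+\varepsilon)r$, and the auxiliary point gives $\rho_{t'}-\beta_{t'}\le(1-\varepsilon)r$. Hence
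\[
\rho_t\ge r+\varepsilon r/4,\qquad\rho_{t'}\le r-\varepsilon r/4 .
\]
Since $\vartheta=o(1)$, \eqref{eq:small} shows that both defects are contained in $Z(z)$. So \eqref{eq:cert} gives $\ip{\lambda_t}z=\ip{\lambda_{t'}}z$, and thus $\|\lambda_t\|\cos\rho_t=\|\lambda_{t'}\|\cos\rho_{t'}$. It follows that
\[
\|\lambda_t\|\ge\frac{\cos(r-\varepsilon r/4)}{\cos(r+\varepsilon r/4)}\ge1+\frac{\varepsilon r^2}4 .
\]
But \eqref{eq:cert} also gives $\|\lambda_t\|\le1+C\varepsilon^2r^2$, with $C$ independent of $\varepsilon$. This is a contradiction for small $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
On $\mathcal G$, taken for all subspaces, Theorem \ref{thm:det} excludes false connections and arcs with defects of size $d$ or more. This gives the lower bound in (a).

For each edge of $\Gamma^{(\ell)}_{d-2}$, take a defect $D$ of size at most $d-2$ that defines it, and mark a unit vector in $\ker(I_DU)\setminus\mathcal V$. Remove from the sphere small open caps about $\mathcal V$, with disjoint closures that avoid the marked vectors. The remaining set $\mathcal X$ is compact, and it is connected because $d\ge3$. Cover $\mathcal X$ by the interiors of finitely many caps from Lemma \ref{lem:hub}, centered in $\mathcal X$ and including those centered at the marked vectors.

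W.h.p.\ each of these open caps, and each nonempty intersection of two of them, contains a point of every class. By Lemma \ref{lem:hub}, all points of a given class in $\mathcal X$ are then connected. The caps at the marked vectors connect the classes that are adjacent in $\Gamma^{(\ell)}_{d-2}$.

Now take a point in a removed cap. The set reachable from it along arcs cannot stay in that cap, since by \eqref{eq:full} it would generate a pointed cone with no extreme generator. Arcs have length $o(1)$, so the point is connected to a point of $\mathcal X$. This gives the upper bound in (a).

The samples of different subspaces are independent. So, with probability bounded away from zero, the events of Lemma \ref{lem:shield} for all subspaces hold together with (a) and $\mathcal G$. Then no arc joins different components of $\Gamma^{(\ell)}_{d-2}$, and the upper bound in (a) gives (b). The equivalence follows from (a) and (b).
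\end{proof}

\section{Proof of Theorem \ref{thm:count}: The Number of Links}\label{ap:count}

\textbf{Step 1: upper bound.} Let $D=D(s,t)$. For a point $i$ of class $s$, let $H_i$ be the least $H$ for which it is $H$-surrounded. By rotation invariance, $H_i$ is independent of $a_i$.

Let $x\ge1$. If $H_i>xh$, then for some $y$ the cap $B(y,xh+\theta(y,a_i)/10)$ contains no point $j\ne i$ of some class. Split the possible $y$ into the cap $\theta(y,a_i)\le xh$, indexed by $m=0$, and the annuli $2^{m-1}xh<\theta(y,a_i)\le2^mxh$. For $y$ in the $m$th region, the empty cap contains one of $O(1)$ caps of radius $\kappa2^mxh$ that depend only on $a_i$. Summing over $m$ gives $\Pr(H_i>xh)\le Ce^{-\kappa x^q}$.

The matrix $I_DU$ has rank $k\le d-1$, so $\Pr(\|I_DUa_i\|\le u)\le Cu^k$ for all $u>0$. By Theorem \ref{thm:det}, the probability that $i$ has an arc to class $t$ is at most
\[
\Pr(H_i>H_0)+C\,\mathbb EH_i^k=O(h^k).
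\]
Summing over $i$ gives $O(N^{1-k/q})$.

\textbf{Step 2: lower bound.} Let $y$ be a vector of length $1/100$ in $\R^q$. Take a design with a point of class $t$ at $0$ and points of class $s$ at $y$ and $2y$. Complete it to a dense design by points at distance at least $1/50$ from $y$. The first three points form a link at every unit $z\in\ker(I_DU)$. These $z$ form a sphere of dimension $q-k$, so at least $\kappa h^{-(q-k)}=\kappa N^{1-k/q}$ of them have disjoint cores. By Lemmas \ref{lem:plant} and \ref{lem:link}, each core contains, with probability at least $p$, a point of class $s$ with an arc to class $t$.\qed

\section{Proof of Theorem \ref{thm:rand}: Random Subspaces}\label{ap:rand}

Definition \ref{def:inc} does not depend on the choice of orthonormal bases. We may therefore take $U^{(\ell)}=G_\ell(G_\ell^\top G_\ell)^{-1/2}$, with independent standard Gaussian matrices $G_\ell\in\R^{n\times d}$. Any $d$ rows are independent almost surely. Fix a class $(\ell,\Omega)$ and put $m=|\Omega|$ and $\sigma=m/n$, so that
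\[
V^{(\ell')}=m^{-1/2}I_\Omega G_{\ell'}\,(G_{\ell'}^\top G_{\ell'}/n)^{-1/2}.
\]
Let $\gamma$ be a small absolute constant. Apply Lemma \ref{lem:gauss} to each $G_{\ell'}$, to the rows of $G_\ell$ in $\Omega$, and to the rows of $[G_\ell,G_{\ell'}]$ in $\Omega$ for $\ell'\ne\ell$. This gives \eqref{eq:A1} and \eqref{eq:A3} outside an event of probability at most $CLe^{Cd-\kappa m}$.

Let $g_\nu$ be the rows of $G_\ell$, and put $f(x,y)=m^{-1}\sum_{\nu\in\Omega}|\ip{g_\nu}x\ip{g_\nu}y|$. For unit $x,y$ with inner product $u$,
\[
\mathbb Ef(x,y)=\tfrac2\pi\big(\sqrt{1-u^2}+u\arcsin u\big)\ge\tfrac2\pi .
\]
Bernstein's inequality and a union bound give $f\ge2/\pi-\gamma$ on a product of two $\gamma$-nets of the sphere, except with probability $2e^{Cd-\kappa m}$. When the covariance bounds above hold, $f$ is $(1+\gamma)$-Lipschitz in each argument by the Cauchy--Schwarz inequality. So $f\ge2/\pi-4\gamma$ for all unit $x,y$. The left side of \eqref{eq:A2} is then at least $(2/\pi-4\gamma)/(1+\gamma)>1/2$. All constants here are absolute and $L\le K$, so a union bound over the classes completes the proof.\qed

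\begin{thebibliography}{99}
\bibitem{WAA} W. Wang, S. Aeron and V. Aggarwal, ``On deterministic conditions for subspace clustering under missing data,'' arXiv:1607.03191, 2016.
\bibitem{EV} E. Elhamifar and R. Vidal, ``Sparse subspace clustering: Algorithm, theory, and applications,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol. 35, 2013.
\bibitem{YRV} C. Yang, D. Robinson and R. Vidal, ``Sparse subspace clustering with missing entries,'' in \emph{Proc. ICML}, 2015.
\bibitem{TV} M. C. Tsakiris and R. Vidal, ``Theoretical analysis of sparse subspace clustering with missing entries,'' in \emph{Proc. ICML}, 2018; arXiv:1801.00393.
\bibitem{CJW} Z. Charles, A. Jalali and R. Willett, ``Sparse subspace clustering with missing and corrupted data,'' arXiv:1707.02461, 2017.
\bibitem{NH} B. Nasihatkon and R. Hartley, ``Graph connectivity in sparse subspace clustering,'' in \emph{Proc. CVPR}, 2011.
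\bibitem{WWS} Y. Wang, Y.-X. Wang and A. Singh, ``Graph connectivity in noisy sparse subspace clustering,'' in \emph{Proc. AISTATS}, 2016.
\bibitem{AYR} H. Ackermann, M. Y. Yang and B. Rosenhahn, ``Unbiased sparse subspace clustering by selective pursuit,'' arXiv:1609.05057, 2016.
\bibitem{SC} M. Soltanolkotabi and E. J. Cand\`es, ``A geometric analysis of subspace clustering with outliers,'' \emph{Ann. Statist.}, vol. 40, 2012.
\bibitem{LMTZ} G. Lerman, M. B. McCoy, J. A. Tropp and T. Zhang, ``Robust computation of linear models by convex relaxation,'' \emph{Found. Comput. Math.}, vol. 15, 2015.
\bibitem{EM} Y. C. Eldar and S. Mendelson, ``Phase retrieval: Stability and recovery guarantees,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 36, 2014.
\bibitem{BV} S. Boyd and L. Vandenberghe, \emph{Convex Optimization}. Cambridge Univ. Press, 2004.
\bibitem{BH} A. D. Barbour and P. Hall, ``On the rate of Poisson convergence,'' \emph{Math. Proc. Cambridge Philos. Soc.}, vol. 95, 1984.
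\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\bibitem{NS} C. M. Newman and L. S. Schulman, ``Infinite clusters in percolation models,'' \emph{J. Stat. Phys.}, vol. 26, 1981.
\end{thebibliography}
\end{document}
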